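# Sharp moment conditions for jackknife variance estimation of common mean estimators under ordered variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two samples of equal size $N$ with a common mean and strictly ordered variances. We study convex combinations of the sample means whose random weight switches between two Lipschitz functions, according to the order of the sample variances. Steland and Chang obtained asymptotic unbiasedness of the jackknife variance estimator for smooth weights of this kind under twelve moments. We show that the exact requirement for the whole class is $3$ moments for the sample with the smaller variance and $5/2$ for the other. Below three moments the expected jackknife estimate can be unbounded even for piecewise constant weights, although the estimator remains consistent in probability. For the delete-$d$ jackknife with $d\le N/2$ and $p$ moments in both samples, every $d$ works if $p\ge3$. If $2\le p<3$, asymptotic unbiasedness over the class holds exactly when $d$ is at least of order $N^{2-p/2}$. For the Graybill–Deal estimator and its classical order-restricted versions, finite variances suffice.

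*Keywords:* Asymptotic unbiasedness; Common mean; Concentration function; Graybill–Deal estimator; Jackknife; Local large deviations; Order constraint

## 1 Introduction

When two instruments of different precision measure the same quantity, their sample means are usually combined with weights estimated from the data. If it is known which instrument is more precise, one changes the weights whenever the sample variances contradict this knowledge; see Nair (1982) and Elfessi and Pal (1992). Steland and Chang (2017) introduced a general class of such estimators, in which the weight may jump at the switch, and proposed to estimate their variance by the jackknife. Their Theorem 4.1 gives consistency and asymptotic unbiasedness when both distributions have twelve moments. Their Corollary 2.1 treats the delete-$d$ jackknife with $d$ proportional to the sample size.

We determine how far these results can be improved. As in that theorem, the samples have equal size $N$. We assume $\sigma_1^2<\sigma_2^2$, and the two branches of the weight are Lipschitz with values in $[0,1]$. For asymptotic unbiasedness over this class the answers are as follows.

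1. For the leave-one-pair-out jackknife, the moment orders $(12,12)$ can be replaced by $(p_1,p_2)$ if and only if $p_1\ge3$ and $p_2\ge5/2$.
2. For the delete-$d$ jackknife with $d\le N/2$ and $p$ moments in both samples, $d=1$ suffices if $p\ge3$. If $2\le p<3$, the condition $\liminf d/N^{2-p/2}>0$ is necessary and sufficient. The required number of deletions thus jumps from one to more than $\sqrt N$ as $p$ falls below three. At $p=2$, proportional deletion cannot be avoided.

The exponent $3$ is caused by the jump of the weight, although the true parameter lies at a fixed distance from it. Informally, a single observation close to $\{N(\sigma_2^2-\sigma_1^2)\}^{1/2}$ closes the gap between the sample variances. Under $p$ moments such an observation may be present with probability almost $N^{1-p/2}$. With a further probability of order $N^{-1/2}$, the sample variances are so close that deleting an ordinary pair reverses their order. The jackknife estimate is then of order $N$, and the product of the three factors is $N^{(3-p)/2}$.

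The exponent $5/2$ has a different source, namely smooth weights that keep varying for large sample variances. That effect is absent when the weight depends in a Lipschitz way on the relative size of the two variances. For such weights, two moments suffice if there is no jump, and three moments of the first sample are the exact requirement if there is one. The estimators of Graybill and Deal (1959), Nair, and Elfessi and Pal have no jump, so our counterexamples do not affect them.

The closest general theory is that of Shao and Wu (1989). They relate asymptotic unbiasedness to the mean square increments of the remainder of a linear approximation, and show that a larger $d$ compensates for a lack of smoothness. We use their reduction; the work lies in bounding those increments sharply. That the jackknife bias tends to be upward is due to Efron and Stein (1981). Consistency alone is a local matter, studied by Shao (1993) for differentiable functionals and by Juergens (2025) for generalized U-statistics, and it is the routine part of our results.

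Our upper bound needs a local large deviation estimate. We borrow from Caravenna and Doney (2019) the device of letting one block of a random walk produce the large deviation while another supplies anti-concentration. They assume regularly varying tails. Here the tails are arbitrary, the event involves sample variances, and it carries an unbounded weight. Placing small masses at sparse scales, as our lower bound does, is familiar from counterexamples to the strong renewal theorem; see the same paper.

Section 2 reviews the estimators and the two versions of the jackknife. Section 3 gives upper and lower bounds, and Section 4 derives the sharp conditions. Auxiliary lemmas and the proof of the upper bounds are in the appendices.

## 2 Review of common mean estimators and their jackknife

Let $X_{ij}\sim F_i$, $i=1,2$, $j\in[N]=\{1,\dots,N\}$, be independent with common mean $\mu$. Except in Example 4.1, we always assume
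$$0<\sigma_1^2<\sigma_2^2<\infty .$$
For $s\subset[N]$, let $\bar X_{i,s}$ and $S_{i,s}^2$ be the mean and the variance (with divisor $|s|$) of $X_{ij}$, $j\in s$. As the index of a statistic, an integer $n$ stands for $[n]$. Put
$$\hat\theta_s=(S_{1,s}^2,S_{2,s}^2,\bar X_{1,s},\bar X_{2,s}),\qquad I_s=\mathbf 1(S_{1,s}^2>S_{2,s}^2),\qquad D_s=\bar X_{1,s}-\bar X_{2,s}.$$
The common mean estimator is
$$T_s=\gamma_s\bar X_{1,s}+(1-\gamma_s)\bar X_{2,s},\qquad \gamma_s=(1-I_s)\gamma^{\le}(\hat\theta_s)+I_s\gamma^{>}(\hat\theta_s).$$
A *weight* is a pair $(\gamma^\le,\gamma^>)$ satisfying the following condition.

**Assumption (W).** The functions $\gamma^\le,\gamma^>:[0,\infty)^2\times\mathbb R^2\to[0,1]$ are measurable, and Lipschitz on $[c,\infty)^2\times\mathbb R^2$ for every $c>0$.

Steland and Chang require bounded third derivatives. For bounded functions this implies a bounded gradient, by the Landau–Kolmogorov inequality, so their convex weights based on $\hat\theta_s$ satisfy (W). The weights used for necessity in Theorems 4.1–4.3 satisfy their assumption as well.

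Write $v_1,v_2$ for the two variance arguments. A weight is *continuous* if $\gamma^\le=\gamma^>$ on $\{v_1=v_2>0\}$. It is a *ratio weight* if both branches are Lipschitz functions of $v_1/(v_1+v_2)$.

**Example 2.1.** The Graybill–Deal estimator has $\gamma^\le=\gamma^>=v_2/(v_1+v_2)$. Its order-restricted versions replace $\gamma^>$ by $1/2$ or by $v_1/(v_1+v_2)$. These are continuous ratio weights. The *selection rule* $\gamma^\le=1$, $\gamma^>=0$ is a ratio weight with a jump.

Let $\theta=(\sigma_1^2,\sigma_2^2,\mu,\mu)$ and $\gamma_0=\gamma^\le(\theta)$. Then $T_s=L_s+R_s$, where
$$L_s=\gamma_0\bar X_{1,s}+(1-\gamma_0)\bar X_{2,s},\qquad R_s=(\gamma_s-\gamma_0)D_s .$$
Since $ND_N^2$ is uniformly integrable (Lemma A.1), we have $NER_N^2\to0$ and
$$N\operatorname{Var}(T_N)\to\sigma^2:=\gamma_0^2\sigma_1^2+(1-\gamma_0)^2\sigma_2^2 .$$

Let $1\le d=d_N\le N/2$ and $r=N-d$. Scaled to estimate $\sigma^2$, the two jackknife estimators of Steland and Chang for equal sample sizes are
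$$\hat\sigma_N^2=(N-1)\sum_{j=1}^N\big(T_{[N]\setminus\{j\}}-\bar T\big)^2,\qquad 
\hat\sigma_{N,d}^2=\frac{Nr}{d}\binom Nd^{-1}\sum_{|s|=r}(T_s-T_N)^2,$$
where $\bar T$ is the average of the leave-one-pair-out values. The two estimators are centred differently, and $\hat\sigma_N^2\le\hat\sigma_{N,1}^2$.

Let $J_N=J_N(T)$ denote either of them. It is *asymptotically unbiased* if $EJ_N\to\sigma^2$. By exchangeability, for every event $\mathcal B$ invariant under permutations of the pairs,
$$E[J_N(T)\mathbf 1_{\mathcal B}]=c_NE[(T_s-T_{s'})^2\mathbf 1_{\mathcal B}],\tag{2.1}$$
with the following conventions.

| $J_N$ | $s$ | $s'$ | $c_N$ |
|---|---|---|---|
| $\hat\sigma_N^2$ (put $d=1$) | $[N]\setminus\{N\}$ | $[N]\setminus\{N-1\}$ | $(N-1)^2/2$ |
| $\hat\sigma_{N,d}^2$ | $[N]$ | $[r]$ | $Nr/d$ |

In both cases $N^2/(4d)\le c_N\le N^2/d$ for $N\ge4$, and (2.1) also holds for $R$.

The map $\sqrt{J_N(\cdot)}$ is a seminorm. Further, $J_N(L)$ is the unbiased sample variance of the variables $\gamma_0X_{1j}+(1-\gamma_0)X_{2j}$, so it tends to $\sigma^2$ in $L_1$. Hence, both in probability and in $L_1$,
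$$J_N(R)\to0\quad\Longrightarrow\quad J_N(T)\to\sigma^2.\tag{2.2}$$

We need two updating formulas. With $\lambda=d/N$ and $t=[N]\setminus[r]$,
$$S_{i,N}^2-S_{i,r}^2=\lambda(S_{i,t}^2-S_{i,r}^2)+\lambda(1-\lambda)(\bar X_{i,t}-\bar X_{i,r})^2.\tag{2.3}$$
For the sets in the first row of the table,
$$S_{i,s}^2-S_{i,s'}^2=\frac{N-2}{(N-1)^2}(X_{i,N-1}-X_{iN})(X_{i,N-1}+X_{iN}-2\bar X_{i,N-2}).\tag{2.4}$$

In all proofs we take $\mu=0$, translating the arguments of the weight if necessary. Positive constants $c,C$ may depend on the distributions and the weight, but not on $N$ or $d$.

## 3 Upper and lower bounds for the jackknife

### 3.1 Upper bounds

Define
$$\rho_i(x)=E\big[(X_{i1}-\mu)^2\min\{1,(X_{i1}-\mu)^2/x\}\big],\qquad x>0.$$
This function decreases to zero, and $x\rho_i(x)$ is nondecreasing. Integration by parts shows that, for $2<p<4$,
$$P(|X_{i1}|>x)=o(x^{-p})\quad\Longrightarrow\quad\rho_i(x)=o(x^{1-p/2}).\tag{3.1}$$
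Further, let
$$\kappa_N=\sup_zP\Big(z\le\sum_{j\le N/8}(X_{1j}-\mu)^2\le z+1\Big),$$
except that $\kappa_N=0$ if $(X_{11}-\mu)^2$ is constant. By the Kolmogorov–Rogozin inequality (Rogozin, 1961), a sum of $n$ nondegenerate i.i.d. variables puts mass $O(n^{-1/2})$ on unit intervals, uniformly. Thus $\kappa_N=O(N^{-1/2})$.

**Theorem 3.1.** *For every weight the following assertions hold.*

*(i) Both $\hat\sigma_N^2$ and $\hat\sigma_{N,d}^2$ converge to $\sigma^2$ in probability.*

*(ii) We have*
$$E\hat\sigma_{N,d}^2(R)\le o(1)+C\rho_1(N)\min\Big\{\frac Nd,N\kappa_N\Big\}+C\frac Nd\sum_{i=1}^2\rho_i\Big(\frac{N^2}d\Big).$$
*The second term can be omitted for continuous weights, the third for ratio weights, and both for continuous ratio weights.*

*(iii) We have*
$$E\hat\sigma_N^2(R)\le o(1)+C\sqrt N\rho_1(N)+CN\sum_{i=1}^2\rho_i(N^4).$$
*The second term can be omitted for continuous weights.*

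The proof is given in Appendix B.

**Remark 3.1.** By (i) and Scheffé's lemma, asymptotic unbiasedness of $J_N$ is equivalent to $E|J_N-\sigma^2|\to0$.

### 3.2 A lower bound for weights with a jump

Put $\theta_*=(\sigma_2^2,\sigma_2^2,\mu,\mu)$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(x)\ge x^2$ and $\psi(2x)\le C\psi(x)$ for large $x$.

**Theorem 3.2.** *Let $F_2$ have a finite fourth moment, let $\gamma^\le(\theta_*)\ne\gamma^>(\theta_*)$, and let $J_N$ be either jackknife estimator. Suppose that, along an infinite set $\mathcal N$ of sample sizes,*
$$1\le b_N=o\left(\frac{N^2}{\psi(\sqrt N)\,(d+\sqrt N)}\right).\tag{3.2}$$
*Then there is a distribution $F_1$ with a density symmetric about $\mu$, with $\sigma_1^2<\sigma_2^2$ and $E\psi(|X_{11}-\mu|)<\infty$, such that*
$$\limsup_{N\in\mathcal N}\ EJ_N/b_N=\infty .$$
*For any $0<\tau<\sigma_2$, it can be chosen arbitrarily close to $N(\mu,\tau^2)$ in total variation.*

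Note that (3.2) forces $d=o(N)$ along $\mathcal N$. With $s,s'$ as in (2.1), put
$$\Lambda_N=E[(\gamma_s-\gamma_{s'})^2D_N^2].$$
Replacing the means in $T_s$ and $T_{s'}$ by those of the full sample, while keeping $\gamma_s,\gamma_{s'}$, gives
$$E\big[T_s-T_{s'}-(\gamma_s-\gamma_{s'})D_N\big]^2\le Cd/N^2,\tag{3.3}$$
because $E(\bar X_{i,r}-\bar X_{i,N})^2=\sigma_i^2d/(Nr)$.

We first bound $\Lambda_N$ in the presence of one outlier. Spreading the outlier over an interval makes a local limit theorem unnecessary.

**Lemma 3.1.** *Under the assumptions of Theorem 3.2, with $\mu=0$, let $H$ be a centred law with unbounded support, finite fourth moment and variance less than $\sigma_2^2$. There are $c_H>0$ and intervals $\mathcal I_N\subset(0,2\sigma_2\sqrt N]$ with the following property. If $X_{11}$ is uniform on $\mathcal I_N$ and $X_{12},\dots,X_{1N}\sim H$, then for all large $N\in\mathcal N$,*
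$$\Lambda_N\ge\frac{c_H\,d}{N(d+\sqrt N)}.$$

*Proof.* For $j\ge2$ put $\omega_j=X_{2j}^2-X_{1j}^2$ and $\delta=E\omega_j>0$. For $u\in\{s,s'\}$ write $n=|u|$ and $u^-=u\setminus\{1\}$. The one-point updating formula shows that $I_u=1$ exactly when
$$(X_{11}-\bar X_{1,u^-})^2>Z_u:=\frac n{n-1}\big[nS_{2,u}^2-(n-1)S_{1,u^-}^2\big].$$
The variable $Z_u$ does not involve $X_{11}$, and
$$Z_u=\sum_{j\in u^-}\omega_j+X_{21}^2-n\bar X_{2,u}^2+(n-1)\bar X_{1,u^-}^2+\delta+o_P(1).$$
The two terms with squared means are $O_P(1)$. Since $d=o(N)$, they change by $o_P(1)$ on passing from $s$ to $s'$. Therefore $Z_u=\delta N+O_P(d+\sqrt N)$ and
$$Z_s-Z_{s'}=\sum_{j\in s\setminus s'}\omega_j-\sum_{j\in s'\setminus s}\omega_j+o_P(1).$$

It follows that $P(|Z_s-Z_{s'}|\ge cd)\ge c$ for some $c>0$ and large $N$. For $\hat\sigma_N^2$, this holds because $\omega_{N-1}-\omega_N$ is nondegenerate. For $\hat\sigma_{N,d}^2$, a sum of $k$ of the $\omega_j$ has modulus at least $k\delta/2$ with a probability that is positive for each $k$ and tends to one. This probability is therefore bounded below in $k$.

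Let $z_u=\bar X_{1,u^-}+\sqrt{\max(Z_u,0)}$. The means $\bar X_{1,u^-}$ for the two sets differ by $O_P(\sqrt d/N)=o_P(d/\sqrt N)$. Hence there is $c_1>0$ such that, for large $N$,
$$P\big(|z_s-z_{s'}|\ge c_1d/\sqrt N\big)\ge4c_1,\qquad z_u=\sqrt{\delta N}+O_P(1+d/\sqrt N).$$
Let $\mathcal I_N$ have centre $\sqrt{\delta N}$ and length $K(1+d/\sqrt N)=o(\sqrt N)$. Choose $K$ so that it contains both $z_s$ and $z_{s'}$ with probability at least $1-c_1$.

Uniformly over $X_{11}\in\mathcal I_N$, we have $X_{11}/\sqrt N\to\sqrt\delta$, and hence $\hat\theta_u\to\theta_*$ in probability. Also, $\sqrt ND_N-X_{11}/\sqrt N$ does not involve $X_{11}$ and has a nondegenerate normal limit. So for some $c_2>0$, with probability at least $1-c_1$, the bound $ND_N^2\ge c_2$ holds for all $X_{11}\in\mathcal I_N$.

Intersecting these events gives an event of probability at least $c_1$, determined by the observations other than $X_{11}$. On it, every $X_{11}$ strictly between $z_s$ and $z_{s'}$ yields
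$$I_s\ne I_{s'},\qquad|\gamma_s-\gamma_{s'}|\ge\tfrac12|\gamma^\le(\theta_*)-\gamma^>(\theta_*)|,\qquad ND_N^2\ge c_2 .$$
The conditional probability of such a value of $X_{11}$ is at least $c_1d/\{K(d+\sqrt N)\}$. ∎

*Proof of Theorem 3.2.* Take $0<\varepsilon\le1/2$ with $\tau^2+4\varepsilon\sigma_2^2<\sigma_2^2$, and let $H_0=N(0,\tau^2)$. Given $H_{k-1}$, apply Lemma 3.1 to it. By (3.2), we can choose $N_k\in\mathcal N$, larger than its predecessor, so that the lemma applies, $\psi(\sqrt{N_k})\ge N_k$, and
$$c_{H_{k-1}}\frac{N_k^2q_k}{d_{N_k}+\sqrt{N_k}}\ge kb_{N_k},\qquad\text{where }q_k=\frac{\varepsilon2^{-k}}{\psi(\sqrt{N_k})}.\tag{3.4}$$
Let $\nu_k$ be uniform on $\mathcal I_{N_k}\cup(-\mathcal I_{N_k})$, and set $H_k=(1-q_k)H_{k-1}+q_k\nu_k$. Since $\sum_kN_kq_k\le\varepsilon$, every $H_k$ has variance at most $\tau^2+4\varepsilon\sigma_2^2$. The recursion can therefore be continued.

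With $\pi_k=\prod_{j\ge k}(1-q_j)$, the limit law is
$$F_1=\pi_1H_0+\sum_{k\ge1}\pi_{k+1}q_k\nu_k .$$
It has a symmetric density, obeys the same variance bound, and lies within $\varepsilon$ of $H_0$ in total variation. The doubling property of $\psi$ gives $\int\psi(|x|)\,dH_0<\infty$ and $\sum_kq_k\psi(2\sigma_2\sqrt{N_k})<\infty$. Thus $E\psi(|X_{11}|)<\infty$.

Fix $N=N_k$. The mixture $F_1$ has the components $\pi_kH_{k-1}$ and $\pi_{k+1}q_k\nu_k$. For $j\in s\cap s'$, consider the event that $X_{1j}$ is drawn from the positive half of $\nu_k$ and the rest of the first sample from $H_{k-1}$. There are at least $N/2$ such events, and they are disjoint. Each has probability at least $q_k\pi_k^N/2\ge q_k/4$, since $\pi_k^N\ge1-\sum_{j\ge k}N_jq_j\ge1/2$. Lemma 3.1 and symmetry give
$$\Lambda_N\ge\frac{c_{H_{k-1}}\,q_k\,d}{8(d+\sqrt N)} .$$
By (2.1), (3.3) and (3.4),
$$EJ_N\ge\frac{N^2}{8d}\Lambda_N-C\ge\frac{k\,b_N}{64}-C .$$
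As $b_N\ge1$, the theorem follows. ∎

**Remark 3.2.** Take $\psi(x)=x^3/\log(e+x)$, $d=1$, $b_N=1$ and a normal $F_2$. This yields a single $F_1$, with all moments of order less than three, for which the selection rule has $\limsup E\hat\sigma_N^2=\infty$.

### 3.3 A lower bound for smooth weights

The two fixed weights
$$\gamma^\le=\gamma^>=\tfrac12\{1+\cos(v_1+v_2)\},\qquad\gamma^\le=\gamma^>=\tfrac12\{1+\sin(v_1+v_2)\}\tag{3.5}$$
give necessary conditions for each individual pair of distributions.

**Theorem 3.3.** *(i) If $\hat\sigma_N^2$ is asymptotically unbiased for both weights (3.5), then $P(|X_{i1}|>x)=o(x^{-5/2})$ for $i=1,2$.*

*(ii) If $\hat\sigma_{N,1}^2$ is asymptotically unbiased for both weights, then $P(|X_{i1}|>x)=o(x^{-3})$ for $i=1,2$.*

*Proof.* Fix $i$, and let $\phi$ be the characteristic function of $F_i$. As $F_i$ is nondegenerate, $|\phi|<1$ on $(0,8\varepsilon]$ for some $\varepsilon>0$. Put
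$$\mathcal X_N=\{\varepsilon N^2<|x|\le4\varepsilon N^2\}\ \text{ in case (i)},\qquad\mathcal X_N=\{N<|x|\le2N\}\ \text{ in case (ii)},$$
and $\beta_N=P(X_{i1}\in\mathcal X_N)$. Let $\mathcal B_N$ be the event that exactly one observation of sample $i$ lies in $\mathcal X_N$. Then $P(\mathcal B_N)\le N\beta_N\to0$.

Write $\Sigma_N$ for the sum of $(T_s-T_{s'})^2$ over the two weights. Remark 3.1 and (2.1) imply
$$N^2E[\Sigma_N\mathbf 1_{\mathcal B_N}]\to0.\tag{3.6}$$

Condition on $X_{i1}=x\in\mathcal X_N$. All the following estimates are uniform in $x$. The conditional probability of $\mathcal B_N$ tends to one, and
$$T_s-T_{s'}=(\gamma_s-\gamma_{s'})D_s+o_P(1),\qquad|D_s|=\frac{|x|}N(1+o_P(1)).$$
Let $\Xi$ be the difference between the values of $S_1^2+S_2^2$ on $s$ and on $s'$. The sum of $(\gamma_s-\gamma_{s'})^2$ over the two weights equals $\sin^2(\Xi/2)$. Hence
$$\Sigma_N=(x/N)^2\{\sin^2(\Xi/2)+o_P(1)\}.$$

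In case (i), formula (2.4) gives $\Xi=-2xN^{-2}(X_{i,N-1}-X_{iN})+o_P(1)$. The conditional mean of $\sin^2(\Xi/2)$ is therefore $\frac12\{1-|\phi(2x/N^2)|^2\}+o(1)\ge c$. In case (ii), formula (2.3) gives $\Xi=-x^2/N^2+o_P(1)$, so this mean is at least $\sin^2(1/2)-o(1)$.

Since $\Sigma_N\ge0$ and the sine is bounded, in both cases
$$E[\Sigma_N\mathbf 1_{\mathcal B_N}\mid X_{i1}=x]\ge c(x/N)^2$$
for large $N$. The exceptional observation may occupy any of the first $N-2$ positions. Thus (3.6) yields $N^5\beta_N\to0$ in case (i) and $N^3\beta_N\to0$ in case (ii). Summing $\beta_{2^kN}$ over $k\ge0$ gives $P(|X_{i1}|>\varepsilon N^2)=o(N^{-5})$ and $P(|X_{i1}|>N)=o(N^{-3})$, respectively. ∎

## 4 Sharp conditions for asymptotic unbiasedness

### 4.1 Leaving out one pair

**Theorem 4.1.** *(i) Let $p_1,p_2\ge2$. The estimator $\hat\sigma_N^2$ is asymptotically unbiased for all weights and all $F_1,F_2$ with $E|X_{i1}|^{p_i}<\infty$, $i=1,2$, if and only if*
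$$p_1\ge3\quad\text{and}\quad p_2\ge5/2 .$$

*(ii) For given $F_1,F_2$, it is asymptotically unbiased for all continuous weights if and only if $P(|X_{i1}|>x)=o(x^{-5/2})$ for $i=1,2$.*

*Proof.* By (3.1), a tail of order $o(x^{-5/2})$ gives $N\rho_i(N^4)\to0$, and a third moment of $F_1$ gives $\sqrt N\rho_1(N)\to0$. Both sufficiency claims now follow from Theorem 3.1(iii) and (2.2). Necessity in (ii) is Theorem 3.3(i).

If $p_2<5/2$, apply Theorem 3.3(i) with $F_1$ standard normal and $F_2$ the $t$-distribution with $5/2$ degrees of freedom. If $p_1<3$, apply Theorem 3.2 to the selection rule, with a normal $F_2$, $\psi(x)=x^{p_1}$ and $b_N=1$. ∎

Steland and Chang proceed by verifying the smoothness condition $N^2E(R_N-R_{N-1})^2\to0$. Its range of validity can also be found exactly.

**Theorem 4.2.** *For given $F_1,F_2$ the following are equivalent.*

*(a) $P(|X_{i1}|>x)=o(x^{-3})$ for $i=1,2$.*

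*(b) $N^2E(R_N-R_{N-1})^2\to0$ for all weights.*

*(c) $\hat\sigma_{N,d}^2$ is asymptotically unbiased for all weights and all sequences $1\le d\le N/2$.*

*Proof.* Under (a), $\rho_i(x)=o(x^{-1/2})$, so the bound in Theorem 3.1(ii) tends to zero for every $d$. This gives (b) and (c). Each of (b) and (c) implies that $\hat\sigma_{N,1}^2$ is asymptotically unbiased for the weights (3.5). Theorem 3.3(ii) then gives (a). ∎

**Remark 4.1.** Let $F_1$ be standard normal and $F_2$ the $t$-distribution with three degrees of freedom. Then $\hat\sigma_N^2$ is asymptotically unbiased for all weights, while (b) fails. So the smoothness condition is not necessary for $\hat\sigma_N^2$, and the exponent $5/2$ cannot be reached by verifying it.

### 4.2 The number of deleted pairs

**Theorem 4.3.** *Let $p\ge2$ and $1\le d_N\le N/2$. The estimator $\hat\sigma_{N,d}^2$ is asymptotically unbiased for all weights and all $F_1,F_2$ with finite $p$th moments if and only if*
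$$p\ge3\qquad\text{or}\qquad\liminf_{N\to\infty}\frac{d_N}{N^{2-p/2}}>0 .$$
*If this condition fails, there are a normal $F_2$ and a symmetric $F_1$ with finite $p$th moment for which the selection rule has $\limsup E\hat\sigma_{N,d}^2=\infty$.*

*Proof.* For $p\ge3$ use Theorem 4.2. Let $2\le p<3$. Then $\rho_i(N^2/d)\le\rho_i(N)=o(N^{1-p/2})$, so the bound in Theorem 3.1(ii) is $o(1)+o(N^{2-p/2}/d)$. This proves sufficiency.

If the lower limit is zero, then $N^{2-p/2}/(d+\sqrt N)\to\infty$ along a subsequence, because $2-p/2>1/2$. Theorem 3.2 applies with $\psi(x)=x^p$ and $b_N=1$. ∎

### 4.3 Ratio weights

For ratio weights a finite variance of $F_2$ is enough, and the threshold for $F_1$ can be given for each weight separately.

**Theorem 4.4.** *Fix a ratio weight and a sequence $1\le d\le N/2$.*

*(i) Both $\hat\sigma_N^2$ and $\hat\sigma_{N,d}^2$ are asymptotically unbiased under each of the following conditions:*

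- *the weight is continuous;*
- *$E|X_{11}|^3<\infty$;*
- *$P(|X_{11}-\mu|>x)$ is regularly varying with index $-\alpha<-2$.*

*(ii) Suppose that the weight is not continuous, and let $2\le p<3$. If $E|X_{11}|^p<\infty$, then $E\hat\sigma_N^2=o(N^{(3-p)/2})$. For every sequence $1\le b_N=o(N^{(3-p)/2})$ and every normal $F_2$, some such $F_1$ has $\limsup E\hat\sigma_N^2/b_N=\infty$.*

*Proof.* We have $\hat\sigma_N^2(R)\le\hat\sigma_{N,1}^2(R)$. Hence Theorem 3.1(ii) gives, for both estimators,
$$EJ_N(R)\le o(1)+CN\kappa_N\rho_1(N),$$
without the last term if the weight is continuous. This settles the first two cases of (i). Together with $EJ_N\le2\sigma^2+2EJ_N(R)$, it also gives the upper bound in (ii). The lower bound is Theorem 3.2.

In the last case of (i) we may assume $2<\alpha\le3$. Then $X_{11}^2-\sigma_1^2$ is in the domain of attraction of a stable law of index $\alpha/2$, with norming sequence $a_N=N^{2/\alpha+o(1)}$. The local limit theorems of Gnedenko and Stone give $\kappa_N=O(1/a_N)$; see Caravenna and Doney (2019, (2.7)). By (3.1),
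$$N\kappa_N\rho_1(N)\le N^{2-\alpha/2-2/\alpha+o(1)}.$$
This tends to zero because $\alpha/2+2/\alpha>2$. ∎

Thus, for ratio weights, the failure below three moments does not occur for Pareto or $t$-distributions with finite variance. Finally, no moment assumption can replace the strict ordering of the variances.

**Example 4.1.** Let $F_1=F_2=N(0,1)$ and use the selection rule. Then $N\operatorname{Var}(T_N)=1$, whereas
$$E\hat\sigma_N^2\sim\sqrt{N/(2\pi)} .$$
Indeed, $D_N$ is independent of $(I_s,I_{s'})$, so $\Lambda_N=2P(I_s\ne I_{s'})/N$. For $u\in\{s,s'\}$ write $(N-1)(S_{1,u}^2-S_{2,u}^2)=Q+w_u$, where $Q=(N-2)(S_{1,N-2}^2-S_{2,N-2}^2)$. The variable $Q$ is a difference of two independent $\chi^2_{N-3}$ variables and is independent of $(w_s,w_{s'})$. By the local limit theorem, its density times $\sqrt{8\pi N}$ is bounded and tends to one locally uniformly. The $w_u$ are bounded in $L_2$, and $E|w_s-w_{s'}|$ tends to $2$, the mean absolute difference of two independent $\chi_2^2$ variables. Thus $P(I_s\ne I_{s'})\sim(2\pi N)^{-1/2}$, and the claim follows from (2.1) and (3.3).

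## Appendix A. Miscellaneous results

Recall that $\mu=0$. Put $\eta=\min\{\sigma_1^2/2,(\sigma_2^2-\sigma_1^2)/3\}$ and
$$A_{i,s}=\frac1{|s|}\sum_{j\in s}X_{ij}^2,\qquad V_{i,s}=|s|\bar X_{i,s}^2,\qquad G_{i,s}=1+A_{i,s}+\frac{V_{i,s}^2}{1+A_{i,s}} .$$
Let $V_s=V_{1,s}+V_{2,s}$. Then $G_{i,s}\ge\max(1,2V_{i,s})$, $D_s^2\le2V_s/|s|$ and $EV_{i,s}=\sigma_i^2$. For disjoint $s,t$, the Cauchy–Schwarz inequality gives
$$V_{i,s\cup t}\le V_{i,s}+V_{i,t},\qquad V_{i,s}\le\sum_{j\in s}X_{ij}^2.\tag{A.1}$$

**Lemma A.1.** *Let $|s|=m$ and $0<\lambda\le1$, and drop the indices $i,s$ from $A$ and $G$. With $C$ independent of $m$ and $\lambda$,*
$$E[G^2\mathbf 1(A\le\sigma_i^2+\eta)]\le C,\qquad E[G\min(1,\lambda G)\mathbf 1(A>\sigma_i^2+\eta)]\le C\rho_i(m/\lambda).$$
*In particular, the variables $G_{i,s}$ and $V_{i,s}$ are uniformly integrable.*

*Proof.* Write $X_1,\dots,X_m$ for the observations and put $b=\eta/2$. Call $X_j$ *large* if $X_j^2>bm$, and let $K$ be the number of large observations. Let $A',V'$ be computed with the large observations replaced by zero. Put $M=1+A'+V'^2$ and $y=\max_jX_j^2/m$.

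All moments of $K$ and $M$ are bounded in $m$. Indeed, $K$ and $A'$ are sums of independent, nonnegative, uniformly bounded terms with bounded total mean. Further, $V'$ is the square of a sum of independent terms bounded by $\sqrt b$. That sum has variance at most $\sigma_i^2$, and its mean has modulus at most $\sqrt m\,E[|X_1|;X_1^2>bm]\le\sigma_i^2/\sqrt b$. Bernstein's inequality applies in each case. The same bounds hold conditionally on the value of a large $X_j$, since $M$ and $K-1$ then depend only on the other observations.

From $y\le A\le A'+Ky$ and $V\le2V'+2K^2y$ we obtain
$$G\le8M+9K^4y .$$
As $y\le A$, the first assertion follows.

The function $f(x)=x\min(1,\lambda x)$ is increasing, and $f(ax)\le a^2f(x)$ for $a\ge1$. If $K\ge1$, then $y>b$ and so $G\le CMK^4y$. Hence
$$E[f(G);K\ge1]\le C\sum_jE\big[M^2K^8f(X_j^2/m);\,X_j\text{ large}\big]\le CmEf(X_1^2/m)=C\rho_i(m/\lambda).$$

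For the case $K=0$ we use Bennett's (1962) inequality in the following form. If $\xi_j\in[0,b]$ are independent and $\sum E\xi_j^2\le v$, then
$$P\Big(\sum(\xi_j-E\xi_j)\ge x\Big)\le\{ev/(bx)\}^{x/b}.$$
Apply it to $A'$, with $x=\eta=2b$ and $v=b\rho_i(bm)\le C\rho_i(m)$. This gives $P(A'>\sigma_i^2+\eta)\le C\rho_i(m)^2$. On $\{K=0\}$ we have $A=A'$ and $f(G)\le64\lambda M^2$. By the Cauchy–Schwarz inequality, this case contributes at most $C\lambda\rho_i(m)\le C\rho_i(m/\lambda)$.

Taking $\lambda=1$ shows that $G$ is the sum of an $L_2$-bounded sequence and a sequence tending to zero in $L_1$. This gives uniform integrability. ∎

Let $\mathcal E_s$ be the event that, for some $i$, either $S_{i,s}^2<\sigma_i^2-\eta$ or $|\bar X_{i,s}|>S_{i,s}+2\sigma_i$. Outside $\mathcal E_s$,
$$S_{i,s}^2\ge\sigma_1^2/2,\qquad1+A_{i,s}\le CS_{i,s}^2,\qquad i=1,2.\tag{A.2}$$

**Lemma A.2.** *If $s,t\subset[N]$ and $|s|\ge N/2$, then $E[V_t\mathbf 1_{\mathcal E_s}]\le Ce^{-cN}$.*

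*Proof.* Let $m=|s|$. For every $b>0$,
$$S_{i,s}^2\ge\frac1{2m^2}\sum_{j,k\in s}\min\{b,(X_{ij}-X_{ik})^2\}.$$
For a large fixed $b$ and all large $m$, the right side has mean at least $\sigma_i^2-\eta/2$.

The fraction of observations in $[-2\sigma_i,2\sigma_i]$ has mean at least $3/4$. If it exceeds $1/2$, then $|\bar X_{i,s}|\le S_{i,s}+2\sigma_i$, because a mean lies within one standard deviation of any median.

Both of these statistics change by at most $C/m$ when one observation is altered. By the bounded differences inequality (McDiarmid, 1989), each falls a fixed amount below its mean with probability at most $Ce^{-cm}$. This remains true, uniformly, given the value of any one pair. The second inequality in (A.1) now gives $E[V_t\mathbf 1_{\mathcal E_s}]\le CNe^{-cN}$, and we decrease $c$. ∎

The next lemma is the main estimate. It controls the event that deletion reverses the order of the sample variances.

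**Lemma A.3.** *For $1\le d\le N/2$ and large $N$,*
$$E[V_r\mathbf 1(I_N\ne I_r)]\le C\rho_1(N)\{\min(1,d\kappa_N)+d/N\}.$$

*Proof.* Since $\rho_1(N)\ge c/N$, Lemma A.2 allows us to discard $\mathcal E_N\cup\mathcal E_r$. Put
$$\Delta=\sum_{j>r}(X_{1j}^2+X_{2j}^2),\qquad\mathcal L=\{A_{1,r}>\sigma_1^2+\eta\},\qquad\mathcal M=\Big\{\sum_{j>r}(X_{1j}^2-\sigma_1^2)>\eta N\Big\}.$$

*Step 1: a reversal requires a large deviation.* If $I_N\ne I_r$, then for $n=r$ or $n=N$,
$$A_{1,n}\ge S_{1,n}^2>S_{2,n}^2\ge\sigma_1^2+2\eta .$$
So $\mathcal L$ or $\mathcal M$ occurs. Truncation of $X_{1j}^2$ at $N$ and Chebyshev's inequality give
$$P(\mathcal M)\le dP(X_{11}^2>N)+\frac{d\,E[X_{11}^4;X_{11}^2\le N]}{\eta^2N^2}\le C\rho_1(N)\frac dN .$$
Markov's inequality gives $P(\Delta>r)\le Cd/N$. Lemma A.1 and the independence of the samples give
$$E[V_r\mathbf 1_{\mathcal L}]\le C\rho_1(N).\tag{A.3}$$
Both $\mathcal M$ and $\Delta$ are independent of the first $r$ pairs. Hence $\mathcal M$ and $\mathcal L\cap\{\Delta>r\}$ contribute at most $C\rho_1(N)d/N$.

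In view of (A.3), it remains to prove $E[V_r\mathbf 1_{\mathcal C}]\le Cd\kappa_N\rho_1(N)$, where
$$\mathcal C=\big(\{I_N\ne I_r,\ \Delta\le r\}\cap\mathcal L\big)\setminus(\mathcal E_N\cup\mathcal E_r).$$
If $X_{11}^2$ is constant, $\mathcal L$ is a null event, so assume that it is not.

*Step 2: two consequences of a reversal.* On $\mathcal C$ we have $S_{1,n}^2\le S_{2,n}^2$ for one $n\in\{r,N\}$. Since $nS_{i,n}^2$ is nondecreasing in $n$,
$$rS_{1,r}^2\le nS_{2,n}^2\le rA_{2,r}+\Delta\le r(1+A_{2,r}).$$
The other value of $n$ gives the same inequality with the samples interchanged. By (A.2),
$$C^{-1}(1+A_{2,r})\le1+A_{1,r}\le C(1+A_{2,r}).\tag{A.4}$$

Next let $U=\sum_{j\le r}(X_{1j}^2-X_{2j}^2)$ and $Q_n=n(S_{1,n}^2-S_{2,n}^2)$. We have $|Q_r-U|\le V_r$, and (A.1) gives $|Q_N-U|\le\Delta+V_N\le2\Delta+V_r$. On $\mathcal C$, zero lies between $Q_r$ and $Q_N$. Therefore
$$|U|\le2\Delta+V_r.\tag{A.5}$$

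*Step 3: three blocks.* Split $[r]$ into fixed blocks $B_1,B_2,B_3$, each of size at least $N/8$, and put $Y_a=V_{1,B_a}+V_{2,r}$. Let $a$ maximize $V_{1,B_a}$, and let $b$ maximize $A_{1,B_b}$. Then $V_r\le3Y_a$, $A_{1,B_a}\le8A_{1,r}$ and $A_{1,r}\le A_{1,B_b}$. By (A.4), on $\mathcal C$ the event
$$\mathcal D_{ab}=\big\{A_{1,B_b}>\sigma_1^2+\eta,\ \ 1+A_{1,B_a}\le C(1+A_{2,r}),\ \ 1+A_{2,r}\le C(1+A_{1,B_b})\big\}$$
occurs. Summing over the nine possible pairs and using (A.5),
$$E[V_r\mathbf 1_{\mathcal C}]\le3\sum_{a,b}E\big[Y_a\mathbf 1_{\mathcal D_{ab}}\mathbf 1(|U|\le2\Delta+3Y_a)\big].$$

Fix $a,b$ and choose $k\notin\{a,b\}$. None of $Y_a$, $\Delta$, $\mathcal D_{ab}$ involves $X_{1j}$, $j\in B_k$. Given all the other observations, the last indicator thus has expectation at most $(1+4\Delta+6Y_a)\kappa_N$. Since $\Delta$ is independent of the first $r$ pairs and $E\Delta\le Cd$,
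$$E[V_r\mathbf 1_{\mathcal C}]\le Cd\kappa_N\sum_{a,b}E[(1+Y_a^2)\mathbf 1_{\mathcal D_{ab}}].$$

The variable $Y_a^2$ need not be integrable. However, $V_{i,s}^2\le G_{i,s}(1+A_{i,s})$, and on $\mathcal D_{ab}$ the factor $1+A$ can be moved to the other sample. This gives
$$1+Y_a^2\le C\,G_{2,r}(G_{1,B_a}+G_{1,B_b})\quad\text{on }\mathcal D_{ab}.$$
By independence and Lemma A.1 with $\lambda=1$, whether or not $a=b$,
$$E\big[G_{2,r}(G_{1,B_a}+G_{1,B_b})\mathbf 1(A_{1,B_b}>\sigma_1^2+\eta)\big]\le C\rho_1(N).$$
This completes the proof. ∎

## Appendix B. Proof of Theorem 3.1

Here $\|\cdot\|$ is the $\ell_1$-norm. The two branches of a continuous weight glue together to one function satisfying (W). For a continuous ratio weight, the glued function is again Lipschitz in $v_1/(v_1+v_2)$. For continuous weights we may therefore assume $\gamma^\le=\gamma^>$.

*Proof of (ii).* Let $\lambda=d/N$ and $t=[N]\setminus[r]$. We have
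$$R_N-R_r=(\gamma_N-\gamma_0)\lambda(D_t-D_r)+(\gamma_N-\gamma_r)D_r ,$$
and hence
$$\frac{N^2}d(R_N-R_r)^2\le8(\gamma_N-\gamma_0)^2(V_t+V_r)+\frac8\lambda(\gamma_N-\gamma_r)^2V_r.\tag{B.1}$$
The first term tends to zero in $L_1$, since the weights are bounded, $\gamma_N\to\gamma_0$ in probability, and $V_t+V_r$ is uniformly integrable.

In the second term we may discard $\mathcal E_N\cup\mathcal E_r$, by Lemma A.2. Outside this event, (A.2) and (W) give
$$|\gamma_N-\gamma_r|\le\mathbf 1(I_N\ne I_r)+C\min(1,\|\hat\theta_N-\hat\theta_r\|).\tag{B.2}$$
The indicator is not needed for continuous weights. In general, by Lemma A.3, it contributes at most $C\rho_1(N)\min\{N/d,N\kappa_N\}+o(1)$.

Put $e_{k,s}=|A_{k,s}-\sigma_k^2|+|\bar X_{k,s}|+\bar X_{k,s}^2$. Then $e_{k,s}\le C(1+A_{k,s})\le CG_{k,s}$. These variables are uniformly integrable, and $Ee_{k,s}\to0$ as $|s|\to\infty$. By (2.3),
$$\|\hat\theta_N-\hat\theta_r\|\le3\lambda\sum_{k=1}^2(e_{k,r}+e_{k,t}).$$
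It remains to bound
$$\lambda^{-1}E[V_{i,r}\min(1,\lambda e)^2],\qquad e\in\{e_{1,r},e_{2,r},e_{1,t},e_{2,t}\}.\tag{B.3}$$

Unless $e=e_{i,r}$, the two factors are independent, and (B.3) is at most $\sigma_i^2E[e\min(1,\lambda e)]$. This tends to zero, because $e$ is uniformly integrable and $\lambda Ee\to0$. For $e=e_{k,t}$, the latter holds since $\lambda\to0$ along subsequences with bounded $d$, and $Ee\to0$ along those with $d\to\infty$.

Now let $e=e_{i,r}$. The part of (B.3) on which $e$ is at most a fixed constant is bounded by
$$CE[V_{i,r}\min(1,e_{i,r})]\to0.\tag{B.4}$$
This covers the event $\{A_{i,r}\le\sigma_i^2+\eta\}$. By Lemma A.1, the complement contributes at most
$$C\lambda^{-1}E\big[G_{i,r}\min(1,\lambda G_{i,r})\mathbf 1(A_{i,r}>\sigma_i^2+\eta)\big]\le C\frac Nd\rho_i\Big(\frac{N^2}d\Big).$$
Together with (2.1), this proves the bound in (ii).

For ratio weights we use
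$$\Big|\frac{v_1'}{v_1'+v_2'}-\frac{v_1}{v_1+v_2}\Big|\le\frac{|v_1'-v_1|+|v_2'-v_2|}{v_1+v_2}.$$
It allows us to divide the norm in (B.2) by $S_{1,r}^2+S_{2,r}^2$, which is at least $c(1+A_{1,r}+A_{2,r})$ by (A.2). So $e_{k,r}$ may be replaced by $C\min(1,e_{k,r})$. Then (B.4) applies on the whole space, and the third term in (ii) does not arise.

*Proof of (i).* The event $\mathcal B=\{\|\hat\theta_N-\theta\|\le\eta\}$ is permutation invariant, and its probability tends to one. On $\mathcal B$, the relation $I_N\ne I_r$ forces $\|\hat\theta_N-\hat\theta_r\|\ge2\eta$. The indicator in (B.2) is therefore absorbed by the other term. Moreover, $A_{i,r}\le2A_{i,N}\le C$ on $\mathcal B$, so (B.4) applies there.

The preceding proof and (2.1) thus give $E[\hat\sigma_{N,d}^2(R)\mathbf 1_{\mathcal B}]\to0$. Since $\hat\sigma_N^2(R)\le\hat\sigma_{N,1}^2(R)$, assertion (i) follows from (2.2).

*Proof of (iii).* Let $s,s'$ be the sets belonging to $\hat\sigma_N^2$, and let $u=[N-2]$. Then
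$$R_s-R_{s'}=(\gamma_s-\gamma_0)(D_s-D_u)-(\gamma_{s'}-\gamma_0)(D_{s'}-D_u)+(\gamma_s-\gamma_{s'})D_u .$$
As in (B.1), the first two terms have mean square $o(N^{-2})$. We must bound $NE[V_u(\gamma_s-\gamma_{s'})^2]$. Discard $\mathcal E_s\cup\mathcal E_{s'}$ and use the analogue of (B.2) for $s,s'$.

The indicator, again unnecessary for continuous weights, is at most $\mathbf 1(I_s\ne I_u)+\mathbf 1(I_{s'}\ne I_u)$. By Lemma A.3 with sample size $N-1$ and $d=1$, it contributes at most $C\sqrt N\rho_1(N)$.

The variable $\zeta=1+\sum_i(X_{i,N-1}^2+X_{iN}^2)$ is integrable and independent of $V_u$. By (2.4),
$$\|\hat\theta_s-\hat\theta_{s'}\|^2\le C\big(\zeta^2/N^2+\zeta V_u/N^3\big).$$
The first summand contributes at most
$$CNE\min(1,\zeta^2/N^2)\le CE[\zeta\min(1,\zeta/N)]\to0 .$$
For the second, apply Jensen's inequality in $\zeta$, then $V_u\le\max_iG_{i,u}$, and then both parts of Lemma A.1 with $\lambda=N^{-3}$. Its contribution is at most
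$$CN\sum_iE[G_{i,u}\min(1,G_{i,u}/N^3)]\le CN^{-2}+CN\sum_i\rho_i(N^4).$$
This proves (iii). ∎
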